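\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{The Order of the Neurons Is a Shannon-Optimal Image Code: Linear Combinations of Separately Trained Implicit Neural Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear combinations of the weights of two Implicit Neural Representation (INR) networks can display further, unrelated images if the networks are trained jointly. This work asks how much can be stored on such combinations with no joint training, no added parameters, and no change to the function that either network computes. We train two networks separately and then only reorder the hidden neurons of one of them. For randomly initialized sinusoidal networks with $L\ge3$ hidden layers of width $n$, slowly growing frequency, and a matched output scale, we find the exact asymptotic rate-distortion function of this scheme. Any $K$ bounded pixel values of mean square $s^2$ can be placed on the combinations with mean squared error $s^2e^{-2R}+o(1)$, where $R=Ln\log n/K$, while both original images are reproduced exactly. This is Shannon's limit for a Gaussian source, so no code with $(n!)^L$ codewords has a better guarantee. We also treat any number of networks, any non-affine Lipschitz activation, and training of all layers. In that setting a linear program finds orderings that place a fixed collection of images on prescribed combinations with error $O(n^{-1/2})$.
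\end{abstract}

\begin{IEEEkeywords}
Implicit Neural Representation (INR), image compression, rate-distortion function, permutation symmetry, model merging.
\end{IEEEkeywords}

\section{Introduction}

An Implicit Neural Representation (INR) stores an image as the weights of a network that maps pixel coordinates to intensities. Sinusoidal networks (SIRENs) \cite{Sitzmann} suit this task, and Dupont \textit{et al.} \cite{COIN} and Str\"umpler \textit{et al.} \cite{Strumpler} turned them into image codecs that use one weight set per image.

Sanjeet \textit{et al.} \cite{Sanjeet} proposed to decode $M$ images from fixed linear combinations of $N<M$ weight sets. In one of their experiments, two networks draw a `$+$' and a `$\times$', and the average of their weights draws a sailboat. Their weight sets are trained jointly, so the secondary images compete with the primary ones. Their analysis, for $N=2$ and $M=3$ under a Polyak--{\L}ojasiewicz assumption, bounds each loss with a nonzero asymptotic gap. It leaves open whether the primary images have to pay anything, and how much the combinations can hold.

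A related literature studies how averaging interacts with the order of the hidden neurons. Entezari \textit{et al.} \cite{Entezari} conjectured that a suitable reordering removes the loss barrier between two trained networks. Ainsworth \textit{et al.} \cite{Ainsworth} gave algorithms for finding one. Ferbach \textit{et al.} \cite{Ferbach} proved the statement for two-layer networks in the mean-field regime and for deep networks with independent neurons. In all these works the order is chosen to make the average resemble its endpoints.

This work shows that the order can make the average display something else entirely, and determines how much. A network with $L$ hidden layers of width $n$ has $(n!)^L$ orderings, which can carry at most about $Ln\log n$ nats. We prove that for SIRENs in a suitable regime the unmodified decoder of \cite{Sanjeet} turns \emph{all} of this information into image quality, at the Gaussian rate-distortion limit. A second theorem shows that the qualitative effect holds for general activations and can be realized efficiently. To our knowledge, neither statement was known.

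Section~\ref{sec:method} defines the method. Section~\ref{sec:analysis} states and proves the two theorems. Section~\ref{sec:bench} evaluates the available bit budget and compares the results with earlier ones. Section~\ref{sec:conclusion} lists open problems.

\section{Proposed Relabeling Method}
\label{sec:method}

The method rests on one observation. Shuffling the hidden neurons of a network does not change its image. It does change which neurons are added together when that network is combined with another one.

A network with weights $\theta$ and activation $\sigma$ computes, from $h_0=x$ and for $1\le l\le L$,
\begin{equation}
z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l)/\sqrt n\in\mathbb R^n,
\end{equation}
and outputs $F(x;\theta)=W_{L+1}h_L$. A \emph{relabeling} is a tuple $\pi=(\pi_1,\dots,\pi_L)$ of permutations of $\{1,\dots,n\}$. Let $(P_lu)_j=u_{\pi_l(j)}$, and let $P_0$ and $P_{L+1}$ be identity matrices. The weight set $\pi\theta$ has matrices $P_lW_lP_{l-1}^\top$ and biases $P_lb_l$. Thus
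\begin{equation}
F(x;\pi\theta)=F(x;\theta)\quad\text{for every }x.
\label{eq:invariant}
\end{equation}

Consider $M\ge3$ images on a finite pixel set $X\subset\mathbb R^d$. The encoder trains $\theta_1$ and $\theta_2$ separately on two \emph{primary} images. The other $M-2$ images are \emph{secondary} and are assigned distinct coefficients $t_i\in(0,1)$. Let $\cP$ be the set of points $p=(t_i,x)$ with $x\in X$, and let $y_p$ be the desired value at $p$. For scalar outputs there are $K=|\cP|$ such values. Define
\begin{align}
F_\pi(t,x)&=F\big(x;(1-t)\theta_1+t\,\pi\theta_2\big),\\
\cE(\pi)&=\frac1K\sum_{p\in\cP}\big(F_\pi(p)-y_p\big)^2 .
\end{align}
The encoder chooses $\pi$ to minimize $\cE$ and stores $(\theta_1,\pi\theta_2)$. The decoder is that of \cite{Sanjeet} and needs no knowledge of $\pi$. The stored numbers are those of the one-to-one scheme in a different order. By \eqref{eq:invariant}, both primary images are unchanged at every resolution. Relabeling $\theta_1$ as well gives nothing more, since a common relabeling preserves the function of every combination.

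\section{Rate-Distortion Analysis}
\label{sec:analysis}

Logarithms are natural, $|\cdot|$ is the Euclidean norm of a vector, and $\|\cdot\|$ is the operator norm. The letters $g,g_1,g_2,g_3$ denote independent standard normal variables. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\begin{assumption}[Images and Rate]\label{as:images}
The depth $L\ge3$ is fixed, outputs are scalar, and $Ln\log n/K\to R\in(0,\infty)$. All pixel values are bounded in absolute value by a constant, and $K^{-1}\sum_py_p^2\le s^2$ for a constant $s>0$. We put
\begin{equation}
D=s^2e^{-2R},\qquad v=s^2-D.
\end{equation}
\end{assumption}

\begin{assumption}[Sinusoidal Networks]\label{as:net}
The activation is $\sigma=\sin$, and the two networks are initialized independently. The entries of $W_1,b_1$ are $\mathcal N(0,\omega_1^2)$ and those of $W_2,\dots,W_L$ are $\mathcal N(0,\omega^2)$, all independent. The other biases are deterministic, and all output weights equal $\sqrt{2v}$. The frequencies satisfy
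\begin{equation}
\tau\Delta\omega_1\ge\log n,\qquad \tau\omega\ge\log n,\qquad \omega=n^{o(1)}.
\label{eq:freq}
\end{equation}
Here $t_i\in[\tau,1-\tau]$ for all $i$, and $\Delta\le1$ is a lower bound on the distance between distinct pixels and between distinct coefficients.
\end{assumption}

The quantities $M,X,\tau,\Delta$ may depend on $n$. For a single secondary image at the midpoint, $\omega=2\log n$ is allowed. The equally spaced coefficients of \cite{Sanjeet} are allowed whenever $M=n^{o(1)}$. Color images can be handled by making the channel an input coordinate.

\begin{theorem}[Rate-Distortion Function of the Neuron Order]\label{th:main}
Let Assumptions~\ref{as:images} and~\ref{as:net} hold. Train the matrix $W_L$ of each network by gradient descent, with step size $2/v$, on half the sum of squared errors of its own primary image.

\textbf{\textbullet\ Primary Images:} W.h.p.\ both runs converge geometrically to weight sets $\theta_1,\theta_2$ that reproduce the primary images exactly.

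\textbf{\textbullet\ Secondary Images:} For every $\varepsilon>0$, w.h.p.\ these weight sets satisfy
\begin{equation}
\min_\pi\cE(\pi)\le s^2e^{-2R}+\varepsilon .
\label{eq:main}
\end{equation}

\textbf{\textbullet\ Optimality:} If instead the $y_p$ are i.i.d.\ $\mathcal N(0,s^2)$ and independent of the networks, then $\min_\pi\cE(\pi)\to s^2e^{-2R}$ in probability. No collection of $(n!)^L$ reconstructions chosen independently of $y$ attains a smaller limit.
\end{theorem}

\begin{proof}
We first prove \eqref{eq:main} at initialization, by building a large family of almost independent relabelings (Steps 1--4) and applying the second moment method to it (Steps 5--7). We then account for training and prove optimality. Besides Hoeffding's inequality, we use three standard results.

(i) \emph{Matrix Bernstein} \cite{Tropp}. Let $A$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $b$. Then $\|A-\E A\|\ge u$ has probability at most $2m\exp(-u^2/(2b\|\E A\|+2bu/3))$.

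(ii) \emph{Gaussian concentration} \cite{BLM}. An $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\E e^{u(f-\E f)}\le e^{u^2\ell^2/2}$ for all real $u$.

(iii) \emph{Hypercontractivity} \cite{Nelson}. If $Uf(x)=\E f(\sqrt\vartheta\,x+\sqrt{1-\vartheta}\,g)$, then $\|Uf\|_{1+\lambda}\le\|f\|_{1+\vartheta\lambda}$ in Gaussian space, for $\vartheta\in[0,1]$ and $\lambda>0$.

\textbf{Step 1. Most Relabelings Have Nearly Orthogonal Features:}
A \emph{prefix} is a tuple $\rho=(\pi_1,\dots,\pi_l)$ with $0\le l\le L-1$. For $l\ge1$ it determines the layer-$l$ features $h^\rho_p$ of the combined network at the points $p\in\cP$. These have norm at most one, and we denote their Gram matrix by $G^\rho$. The pre-activation of neuron $j$ in layer $l+1$ is
\begin{equation}
\psi^\rho_j(p)+\varphi^\rho_{\pi_{l+1}(j)}(p),
\end{equation}
where the \emph{phases} $\psi$ and $\varphi$ are the contributions of the first and the second network. Given the first $l$ layers, the $2n$ vectors $\psi_j^\rho,\varphi^\rho_j\in\mathbb R^{\cP}$ are independent and Gaussian. For $l\ge1$ their covariances are
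\[
\omega^2(1-t_p)(1-t_q)G^\rho_{pq}\quad\text{and}\quad\omega^2t_pt_qG^\rho_{pq}.
\]
Call $\rho$ \emph{good} if it and all its initial segments satisfy the following conditions, where $l$ is the length of the segment.
\begin{itemize}
\item[(a)] If $l\ge1$, every entry of $G^\rho-\frac12I$ is at most $n^{-1/3}$ in absolute value, and $\|G^\rho\|\le\log^3n$.
\item[(b)] If $l\le L-2$, the $n\times K$ matrices $(e^{\mathrm i\varphi_j^\rho(p)})$ and $(e^{2\mathrm i\varphi_j^\rho(p)})$ have squared norm at most $n\log^3n$.
\end{itemize}

Suppose that $\rho$ is empty or satisfies (a). By \eqref{eq:freq}, $\psi_j^\rho(p)$ and $\psi_j^\rho(p)\pm\psi_j^\rho(q)$, $p\ne q$, have variance at least $c\log^2n$, and the same holds for $\varphi$. For empty $\rho$ this uses $|t(x,1)\pm t'(x',1)|\ge\tau\Delta$ at distinct points, and its analogue for $1-t$. The characteristic functions of these variables at nonzero integers are therefore at most $e^{-c\log^2n}$ in modulus. Up to entrywise errors of that size, each row in (b) has second moment matrix $I$, and the activations of each neuron in the next layer have second moment matrix $\frac12I$. These vectors are independent across neurons, have entries bounded by one, and have squared norm at most $K\le Cn\log n$. Hoeffding's inequality and (i) give (b), and (a) for the next layer, with probability $1-o(1)$.

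Each fixed prefix of length $L-1$ is thus good with probability $1-o(1)$. By Markov's inequality, w.h.p.\ at least half of them are good.

\textbf{Step 2. Few Permutations Give Similar Features:}
Fix $\delta\in(0,1/4)$, to be chosen in Step 6. Call two vectors $h,h'$ \emph{separated} if $|h\pm h'|^2>\delta/200$ for both signs. A \emph{matching} is a family of pairs $(p_i,q_i)\in\cP^2$ with distinct $p_i$ and distinct $q_i$. Let $\rho$ be a good prefix of length at most $L-2$, and let $r=\lceil n^{1-\delta}\rceil$. Call two permutations $\beta,\beta'$ \emph{close} if, for some matching of size $r$, none of the pairs $h^{\rho\beta}_{p_i},h^{\rho\beta'}_{q_i}$ is separated. We claim that each $\beta$ is close to at most $n^{3\delta n}$ permutations.

Fix the matching and the signs $\epsilon_i$ that witness closeness. There are at most $(2K^2)^r=e^{o(n)}$ choices. Define vectors in $[-1,1]^r$ by
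\begin{align*}
A_j&=\big(\epsilon_i\sin(\psi^\rho_j(p_i)+\varphi^\rho_{\beta(j)}(p_i))\big)_{i\le r},\\
B_{jk}&=\big(\sin(\psi^\rho_j(q_i)+\varphi^\rho_k(q_i))\big)_{i\le r}.
\end{align*}
Closeness gives $\sum_j|A_j-B_{j\beta'(j)}|^2\le\delta nr/200$. So for all but $\delta n$ indices $j$, the index $k=\beta'(j)$ satisfies
\begin{equation}
|A_j-B_{jk}|^2\le r/200 .
\label{eq:near}
\end{equation}

Apply $\chi(x)=(x,1-2x^2)$ to each coordinate. On $[-1,1]$ this map is $\sqrt{17}$-Lipschitz and $|\chi|^2\ge7/16$. Hence \eqref{eq:near} implies $|\chi(A_j)-\chi(B_{jk})|\le|\chi(A_j)|/2$, and $\chi(B_{jk})$ has a component of at least $\sqrt r/4$ along $\chi(A_j)$. Since $\chi(\sin z)=(\sin z,\cos2z)$, condition (b) shows that the matrix with rows $\chi(B_{jk})$, $k\le n$, has squared norm at most $2n\log^3n$. For each $j$, at most $32n^\delta\log^3n$ indices $k$ can therefore satisfy \eqref{eq:near}. The number of close permutations is at most
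\[
e^{o(n)}\,2^n\,n^{\delta n}\,(32n^\delta\log^3n)^n\le n^{3\delta n}.
\]

\textbf{Step 3. Separated Features Become Nearly Orthogonal:}
Let $\rho,\rho'$ be good prefixes of a common length $l$, possibly equal, with $1\le l\le L-2$. Let $\beta,\beta'$ be permutations. Call $(p,q)$ \emph{exceptional} if $h_p^\rho,h_q^{\rho'}$ are separated but
\begin{equation}
|h_p^{\rho\beta}\cdot h_q^{\rho'\beta'}|>n^{-1/20}.
\label{eq:exc}
\end{equation}
We claim that w.h.p., for all $\rho,\rho',\beta,\beta'$ at once, there is no matching of $\lceil\sqrt n\rceil$ exceptional pairs.

Condition on the second network and on the first $l$ layers of the first. The $2K$ vectors $h_p^\rho,h_q^{\rho'}$ have a Gram matrix of norm at most $2\log^3n$. Each of them therefore has absolute inner product above $n^{-1/7}$ with at most $2n^{2/7}\log^3n$ others. From a matching of $\lceil\sqrt n\rceil$ separated pairs we can greedily select $m=\lceil n^{1/8}\rceil$ pairs such that vectors from different pairs have absolute inner product at most $n^{-1/7}$. The Gram matrix of the selected $2m$ vectors has least eigenvalue at least $\delta/400-o(1)$. Indeed, its $2\times2$ diagonal blocks do, and the rest has norm at most $2mn^{-1/7}=o(1)$.

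Fix such a selection. The corresponding $2m$ phases of a neuron of the first network have covariance $\succeq c\log^2n\cdot I$. By its Fourier series, their density modulo $2\pi$ is at most twice the uniform density. Under uniform phases the $m$ events \eqref{eq:exc} are independent, and each has probability at most $2\exp(-n^{9/10}/2)$. So they all occur with probability at most
\[
2^n\big(2e^{-n^{9/10}/2}\big)^m\le\exp(-n^{41/40}/3).
\]
A union bound over at most $L(n!)^{2L}K^{2m}$ choices proves the claim.

\textbf{Step 4. The Codebook:}
For each good prefix of length at most $L-2$, use Step 2 to color the next permutations with $n^{3\delta n}+1$ colors so that distinct close permutations get different colors. Each good prefix of length $L-1$ then has a sequence of $L-1$ colors. Let $\cC$ be a largest class with a common sequence. For large $n$,
\begin{equation}
|\cC|\ge n^{(1-4\delta)(L-1)n}.
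\label{eq:size}
\end{equation}
The set $\cC$ depends only on layers $1,\dots,L-1$, and it has the following property.
\begin{itemize}
\item[(c)] For distinct $\rho,\rho'\in\cC$ one can delete $O(n^{1-\delta})$ points of $\cP$ so that, in the joint Gram matrix of the remaining $h^\rho_p,h^{\rho'}_p$, every principal submatrix of order at most $n^{1/30}$ has least eigenvalue at least $\delta/500$.
\end{itemize}

To see this, let $\rho,\rho'$ first differ in layer $l$. Their permutations there are not close. After we delete the points of a maximal matching of unseparated pairs, all cross pairs in layer $l$ are separated. If $l<L-1$, apply Step 3 in each later layer up to $L-1$ and delete the points of a maximal matching of exceptional pairs. The remaining cross pairs in that layer have absolute inner product at most $n^{-1/20}$, and by (a) they are again separated. If $l=L-1$, apply Step 3 to the common prefix, which is nonempty because $L\ge3$. Its features at $p\ne q$ are separated by (a), so the same bound holds for the remaining cross pairs with $p\ne q$.

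In both cases the two vectors at one point are separated, and vectors at different points have absolute inner product at most $n^{-1/20}$. Since $n^{1/30}n^{-1/20}\to0$, property (c) follows.

In Steps 5--7 we condition on layers $1,\dots,L-1$, so that only the two matrices $W_L$ are random. Let $\Pi$ be the set of all $\pi=(\rho,\pi_L)$ with $\rho\in\cC$. For $S\subseteq\{1,\dots,n\}$ put
\[
F_{\pi,S}(p)=\sqrt{2v/n}\,\sum_{j\in S}\sin\big(\psi_j^\rho(p)+\varphi^\rho_{\pi_L(j)}(p)\big).
\]

\textbf{Step 5. Replacing Gaussian Phases by Uniform Ones:}
A neuron has only $n$ random weights, so its $K\gg n$ phases are dependent. The following estimate shows that products of slowly varying functions do not detect this.

Let $\psi$ be a Gaussian vector with at most $2K$ coordinates and covariance $Q$. Suppose that $\|Q\|\le n^{o(1)}$ and that every principal submatrix of order at most $n^{1/30}$ is $\succeq c\log^2n\cdot I$. Let $f_i>0$ be smooth and $2\pi$-periodic, with mean $\bar f_i$ over a period and $|(\log f_i)'|\le Cn^{-1/2}$. Then
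\begin{equation}
\E\prod_if_i(\psi(i))=\big(1+O(n^{-2})\big)\prod_i\bar f_i .
\label{eq:replace}
\end{equation}

To prove this, write $f_i=\bar f_i(1+u_i)$. Then $u_i$ and $u_i'$ are $O(n^{-1/2})$. By the Cauchy--Schwarz inequality and Parseval's identity, so is the sum of the moduli of the Fourier coefficients of $u_i$. Consider the polynomial
\[
\Phi(\zeta)=\E\prod_i\big(1+\zeta u_i(\psi(i))\big)=1+\sum_{k\ge1}e_k\zeta^k .
\]
Each $u_i$ has mean zero over a period. So every frequency vector that contributes to $e_k$ has exactly $k$ nonzero integer entries. For $k\le n^{1/30}$ this gives $|e_k|\le(2Ke^{-c\log^2n})^k\le n^{-3k}$.

For larger $k$ we bound $\Phi$ on the circle $|\zeta|=2$. There $|1+\zeta u|\le\exp(u\operatorname{Re}\zeta+2u^2)$ for real $u$. The sum $\sum_iu_i(\psi(i))$ has mean $e_1$. As a function of a standard Gaussian vector, its squared Lipschitz constant is at most $C\|Q\|K/n=n^{o(1)}$. By (ii), $|\Phi(\zeta)|\le\exp(n^{o(1)})$. Cauchy's estimate gives $|e_k|\le2^{-k}\exp(n^{o(1)})$, whose sum over $k>n^{1/30}$ is $O(n^{-2})$. Evaluating $\Phi(1)$ proves \eqref{eq:replace}.

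Below we integrate products over $p$ of positive functions of a few sums $F_{\pi,S}(p)$, each function having a bounded logarithmic gradient. One phase enters such a sum with coefficient $O(n^{-1/2})$. We can therefore apply \eqref{eq:replace} to one neuron at a time, with a total error factor of $1+o(1)$. If the relabelings involved share their prefix, (a) lets us replace all phases of both networks by independent uniform ones. We call this the \emph{uniform model}. Different points $p$ are independent in it.

Let $\pi,\pi'$ share their prefix, let $\pi_L(j)\ne\pi'_L(j)$ for all $j\notin S$, and put $\vartheta=|S|/n$. In the uniform model, for $f$ with bounded second and third derivatives,
\begin{multline}
\E f\big(F_{\pi,S}(p),F_{\pi,S^c}(p),F_{\pi',S^c}(p)\big)=O(n^{-1/2})\\
+\E f\big(\sqrt{\vartheta v}\,g_1,\sqrt{(1-\vartheta)v}\,g_2,\sqrt{(1-\vartheta)v}\,g_3\big).
\label{eq:clt}
\end{multline}
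Indeed, given $\varphi$, the argument on the left is a sum of $n$ independent centered vectors of size $O(n^{-1/2})$. Lindeberg's replacement makes it Gaussian at a cost of $O(n^{-1/2})$. Its conditional covariance is the one on the right, except for the $(2,3)$ entry $\frac vn\sum_{j\notin S}\cos(\varphi_{\pi_L(j)}-\varphi_{\pi_L'(j)})$. This entry has $L^2$ norm $O(n^{-1/2})$, because different unordered index pairs give orthogonal terms and each pair occurs at most twice. Removing it costs another $O(n^{-1/2})$. If $f$ ignores its third argument, \eqref{eq:clt} holds for every $S$.

\textbf{Step 6. The Second Moment:}
Fix $\eta>0$, and consider the laws $\mathcal N(vy_p/s^2,\varsigma^2)$. Averaged over $p$, their mean squared distance from $y_p$ is at most $D^2/s^2+\varsigma^2$. Their average relative entropy with respect to $\mathcal N(0,v)$ is at most
\[
\frac12\Big(\log\frac v{\varsigma^2}-1+\frac{\varsigma^2}v+\frac v{s^2}\Big).
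\]
At $\varsigma^2=vD/s^2$ these two bounds equal $D$ and $R$, and the second is strictly decreasing in $\varsigma^2$. Increase $\varsigma^2$ slightly, apply a wide smooth cutoff, normalize, and mix in a small multiple of $\mathcal N(0,v)$.

The resulting densities $w_p$ with respect to $\mathcal N(0,v)$ are smooth, bounded above and away from zero, and constant outside a compact interval. These bounds, and those on their derivatives, are uniform in $p$ and $n$. Hence $\lambda^{-1}\log\E w_p(\sqrt vg)^{1+\lambda}$ tends uniformly to the relative entropy as $\lambda\to0$. We can thus arrange, with constants $\kappa,\lambda>0$, that
\begin{align}
\sum_p\E\big[w_p(\sqrt vg)(\sqrt vg-y_p)^2\big]&\le K(D+\eta),\label{eq:dist}\\
\frac{1+\lambda}{\lambda}\sum_p\log\E w_p(\sqrt vg)^{1+\lambda}&\le K(R-3\kappa).\label{eq:rate}
\end{align}
The left side of \eqref{eq:rate} is nonnegative, so $3\kappa\le R$. Choose $\delta=\kappa/(4R)$.

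Let $w_{p,\vartheta}(x)=\E w_p(x+\sqrt{(1-\vartheta)v}\,g)$. The function $u\mapsto\log\E w_p(\sqrt vg)^{1+u}$ is convex and vanishes at zero. Together with (iii) and \eqref{eq:rate}, this gives
\begin{equation}
\sum_p\log\E w_{p,\vartheta}(\sqrt{\vartheta v}\,g)^{1+\lambda}\le\lambda\vartheta K(R-3\kappa).
\label{eq:hyper}
\end{equation}
With $\vartheta=|S|/n$, define
\begin{gather*}
\Lambda_\pi=\prod_pw_p(F_\pi(p)),\qquad
\Lambda_{\pi,S}=\prod_pw_{p,\vartheta}(F_{\pi,S}(p)),\\
T_S=\exp\big(\vartheta K(R-3\kappa)+\kappa K\big).
\end{gather*}
Let $\mathcal A_\pi$ be the event that $\cE(\pi)\le D+2\eta$ and $\Lambda_{\pi,S}\le T_S$ for all $S$. Put $Z=\sum_{\pi\in\Pi}\Lambda_\pi\mathbf 1_{\mathcal A_\pi}$.

\emph{First moment.} Step 5 gives $\E\Lambda_\pi=e^{O(\sqrt n\log n)}$. Apply Step 5 also with one extra factor $1+(F_\pi(p)-y_p)^2$. In the ratio of the two expectations the factors of all other points cancel exactly. By \eqref{eq:clt} and \eqref{eq:dist},
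\[
\E[\Lambda_\pi\cE(\pi)]\le(D+\eta+o(1))\,\E\Lambda_\pi .
\]
By Markov's inequality, the event $\cE(\pi)\le D+2\eta$ carries at least a constant fraction of $\E\Lambda_\pi$. Next, Step 5 and \eqref{eq:hyper} give
\begin{align*}
\E\big[\Lambda_\pi\mathbf 1\{\Lambda_{\pi,S}>T_S\}\big]
&\le T_S^{-\lambda}\,\E[\Lambda_\pi\Lambda_{\pi,S}^\lambda]\\
&\le e^{-\lambda\kappa K+O(\sqrt n\log n)}.
\end{align*}
As $K/n\to\infty$, the sum over the $2^n$ sets $S$ is $o(\E\Lambda_\pi)$. Hence $\E Z\ge|\Pi|e^{-C\sqrt n\log n}$.

\emph{Pairs with different prefixes.} Bound $w_p$ by a constant at the points deleted in (c). At the other points, (c) and \eqref{eq:replace} let us replace the phases $\psi^\rho_j,\psi^{\rho'}_j$ jointly by independent uniform ones. This makes the two outputs independent, whatever the phases of the second network are. Thus
\[
\E[\Lambda_\pi\Lambda_{\pi'}]\le\exp(Cn^{1-\delta}).
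\]

\emph{Pairs with the same prefix.} Let $S$ be the set where $\pi_L$ and $\pi'_L$ agree. The function
\[
f(x_1,x_2,x_3)=\frac{w_p(x_1+x_2)\,w_p(x_1+x_3)}{w_{p,\vartheta}(x_1)}
\]
has Gaussian expectation one in \eqref{eq:clt}. Therefore
\[
\E[\Lambda_\pi\mathbf 1_{\mathcal A_\pi}\Lambda_{\pi'}]
\le T_S\,\E\frac{\Lambda_\pi\Lambda_{\pi'}}{\Lambda_{\pi,S}}\le T_Se^{o(K)}.
\]
For fixed $\pi$ and $\vartheta$, such $\pi'$ form a fraction at most $1/(|\cC|(\vartheta n)!)$ of $\Pi$. By \eqref{eq:size}, this is at most $\exp(-\vartheta'K(R-\kappa)+o(K))$, where $\vartheta'=(L-1+\vartheta)/L$. Since $\vartheta'\ge\max(\vartheta,2/3)$,
\[
\vartheta(R-3\kappa)+\kappa-\vartheta'(R-\kappa)\le\kappa-2\kappa\vartheta'\le-\kappa/3 .
\]
Summing over the $n+1$ values of $\vartheta$, these pairs contribute $o(|\Pi|^2)$ to $\E Z^2$.

The inequality $\Pr(Z>0)\ge(\E Z)^2/\E Z^2$ now yields
\begin{equation}
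\Pr\Big(\min_{\pi\in\Pi}\cE(\pi)\le D+2\eta\Big)\ge\exp(-Cn^{1-\delta}).
\label{eq:small}
\end{equation}

\textbf{Step 7. From Small Probability to High Probability:}
By (a), each vector $F_\pi\in\mathbb R^K$, $\pi\in\Pi$, is a Lipschitz function of the standardized entries of the two matrices $W_L$, with constant $C\omega\log^{3/2}n=n^{o(1)}$. The same holds for $Y=\min_{\pi\in\Pi}|F_\pi-y|$. Comparing \eqref{eq:small} with the lower tail bound from (ii) gives
\[
\E Y\le\sqrt{K(D+2\eta)}+n^{(1-\delta)/2+o(1)}.
\]
The upper tail bound then gives $Y^2/K\le D+3\eta$ w.h.p. This is \eqref{eq:main} at initialization.

\textbf{Step 8. Training Fits the Primary Images:}
Consider one network, with penultimate features $h_x$ and vectors $c_x=\cos(z_L(x))/\sqrt n$ for $x\in X$. Let $G$ and $H$ be their Gram matrices at initialization. The argument of Step 1 shows that w.h.p.\ both satisfy (a). By Hoeffding's inequality, w.h.p.\ the initial residual $r_0$ has entries bounded by $\log n$.

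The Jacobian $J$ of the outputs with respect to $W_L$ has rows $\sqrt{2v}\,c_x\otimes h_x$. At initialization $J_0J_0^\top=2v\,H\circ G$, where $\circ$ is the entrywise product. Given the lower layers, $H\circ G$ is a sum over neurons of independent positive semidefinite matrices of norm at most $\|G\|/n$. Its mean is within $O(n^{-1/3})$ of $\frac14I$. By (i), w.h.p.
\begin{equation}
\|(2/v)J_0J_0^\top-I\|\le Cn^{-1/3}.
\label{eq:ntk}
\end{equation}
Changing $W_L$ by $E$ moves each $c_x$ by at most $\|E\|/\sqrt n$. Schur's bound $\|A\circ G\|\le\|G\|\max_xA_{xx}$ for $A\succeq0$ then gives
\begin{equation}
\|J-J_0\|\le Cn^{-1/2}\|E\|\log^{3/2}n .
\label{eq:jac}
\end{equation}

A gradient step maps $r_k$ to $r_{k+1}=(I-(2/v)\bar J_kJ_k^\top)r_k$, where $\bar J_k$ is the average Jacobian along the step. The first step is a constant multiple of $\sum_xr_0(x)c_xh_x^\top$, which has norm at most $\log^4n$. By \eqref{eq:ntk} and \eqref{eq:jac}, $|r_1|\le Cn^{-1/3}|r_0|\le n^{1/6+o(1)}$. While $\|E\|\le n^{1/5}$, each later step has norm at most $C|r_k|$ and at least halves the residual. By induction the iterates never leave this region, and they converge geometrically to an exact fit.

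\textbf{Step 9. Training Does Not Disturb the Secondary Images:}
Let $E_1,E_2$ be the total changes to the two matrices $W_L$. Set either one to zero if its run does not converge within distance $n^{1/5}$. Each $E_\nu$ is a function of network $\nu$ alone. For $\pi\in\Pi$, training changes the combined pre-activation $z_L(p)$ by $d_1(p)+d_2(p)$, where $d_\nu(p)$ comes from $E_\nu$ and has norm at most $n^{1/5}$. By Taylor's theorem, $F_\pi(p)$ changes by $U_1(p)+U_2(p)+O(n^{-1/10})$, where
\[
U_\nu(p)=\sqrt{2v/n}\;\cos(z_L(p))\cdot d_\nu(p).
\]

Condition on everything except the initial $W_L$ of the second network. Then $d_1$ is fixed, and the coordinates of $\cos(z_L(p))$ are independent with means $O(n^{-3})$. So $\E|U_1|^2\le CKn^{-3/5}$. Moreover, $U_1$ is Lipschitz in the remaining standardized variables, with constant $n^{-3/10+o(1)}$. By (ii) and a union bound over at most $(n!)^L$ relabelings, w.h.p.\ $|U_1|\le n^{1/5+o(1)}$ for all $\pi\in\Pi$. The same holds for $U_2$, with the networks exchanged. Training thus moves every $F_\pi$, $\pi\in\Pi$, by $o(\sqrt K)$. As $\eta$ was arbitrary, \eqref{eq:main} follows.

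\textbf{Step 10. Optimality:}
Let $y$ be Gaussian. Clipping its entries at a large constant changes it arbitrarily little in mean square, and w.h.p.\ leaves a mean square below $s^2$. So \eqref{eq:main} still holds.

For the lower bound, fix $0<D'<D$ and $\varepsilon>0$ with $D'e^\varepsilon<D$. W.h.p.\ $|y|^2\ge(1-\varepsilon)Ks^2$. In that region the density of $y$ is at most $(2\pi s^2e^{1-\varepsilon})^{-K/2}$. A ball of radius $\sqrt{KD'}$ has volume at most $(2\pi eD')^{K/2}$. Any $(n!)^L=e^{K(R+o(1))}$ such balls therefore contain $y$ with probability at most $o(1)+e^{o(K)}(D'e^\varepsilon/D)^{K/2}$, which tends to zero.
\end{proof}

\begin{remark}[Interpretation of the Result]
The ordering supplies $L\log_2(n!)$ bits, and each bit per secondary pixel improves the guaranteed PSNR by $6.02$~dB. Asymptotically, the combinations hold $2Ln\log n/\log(s^2/D)$ pixel values at distortion $D$. Every hidden layer contributes its full share, including the first. The output weight $\sqrt{2(s^2-D)}$ gives the reconstructions the variance of an optimal Gaussian codebook.
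\end{remark}

Theorem~\ref{th:main} uses the periodicity of the sine, trains one matrix, and gives no efficient search for $\pi$. The next theorem removes these three restrictions when the images are fixed and the width grows. Let $\|\theta\|_*$ be the largest operator norm of a weight matrix or Euclidean norm of a bias vector in $\theta$.

\begin{assumption}[General Networks]\label{as:general}
The activation is Lipschitz and not affine. The depth $L\ge1$, the output dimension, the finite set $X$, and the number $N\ge2$ of networks are fixed, and $2N$ divides $n$. A finite set $\mathcal B\subset\mathbb R^N$ of coefficient vectors is fixed. Each of them sums to one and has at least two nonzero entries. Within a network, all initial parameters are independent centered Gaussians, with a fixed positive variance for each matrix and each bias vector. The initializations $\theta_1^0,\dots,\theta_N^0$ are either independent or all equal.
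\end{assumption}

\begin{theorem}[Efficient Relabeling for General Networks]\label{th:general}
Under Assumption~\ref{as:general} there are constants $c_0,C_0>0$ such that the following holds w.h.p. For all weight sets with $\|\theta_\nu-\theta_\nu^0\|_*\le c_0\sqrt n$ and all targets $y=(y_{\alpha,x})$ with $|y|\le c_0\sqrt n$, there are relabelings $\pi^{(1)},\dots,\pi^{(N)}$ of the last hidden layer with
\[
\max_{\alpha\in\mathcal B,\,x\in X}\Big|F\Big(x;\sum_\nu\alpha_\nu\pi^{(\nu)}\theta_\nu\Big)-y_{\alpha,x}\Big|\le\frac{C_0}{\sqrt n}.
\]
They are obtained from a vertex of a linear program with $O(n)$ variables.
\end{theorem}

\begin{proof}
We write the output as a sum of small contributions with several options each. We then show that the convex hull of the possible sums contains a large ball, and round.

\textbf{Reduction to Independent Blocks:}
Let $p=(\alpha_p,x_p)$ range over $\cP=\mathcal B\times X$, and let $K$ be the dimension of $y$. The features $h_{L-1}(p)$ of the combined network do not depend on the relabelings. Neuron $j$ in the last hidden layer of network $\nu$ has output weights $a_{\nu j}$ and pre-activations $Z_{\nu j}(p)=(W_{L,\nu}h_{L-1}(p)+b_{L,\nu})_j$. Combining neurons $j_1,\dots,j_N$ contributes $n^{-1/2}$ times
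\begin{equation}
\Big(\sum_\nu\alpha_{p\nu}a_{\nu j_\nu}\Big)\,\sigma\Big(\sum_\nu\alpha_{p\nu}Z_{\nu j_\nu}(p)\Big)
\label{eq:slot}
\end{equation}
to the output at $p$. Split the indices into $B=n/(2N)$ blocks of size $2N$. An \emph{option} $o$ for a block is an ordering of that block in each network. Let $V_i(o)\in\mathbb R^K$ be the sum of \eqref{eq:slot} over block $i$. The output is $n^{-1/2}\sum_iV_i(o_i)$.

At initialization, given the lower layers, each $Z_{\nu j}$ is a centered Gaussian vector. By the law of large numbers, applied layer by layer, its covariance converges in probability to the Gram matrix of some fixed vectors $\phi_p$. Couple $Z_{\nu j}$ with $(\zeta_{\nu j}\cdot\phi_p)_p$, where $\zeta_{\nu j}$ is standard Gaussian, through the square roots of the two covariances. The total squared difference is $o(n)$ in probability. Let $V_i^\infty(o)$ be the resulting block vectors. They are i.i.d.\ in $i$, with a law that does not depend on $n$.

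W.h.p.\ $\|\theta_\nu^0\|_*\le C\sqrt n$. For $c_0\le1$, induction over layers then shows that training moves each $h_l(p)$ by at most $Cc_0$. So it moves the array of all $a_{\nu j},Z_{\nu j}(p)$ by at most $Cc_0\sqrt n$. Put $\epsilon_i=\max_o|V_i(o)-V_i^\infty(o)|$. Since $\sigma$ is Lipschitz, the Cauchy--Schwarz inequality gives, w.h.p.\ for all admissible weights,
\begin{equation}
\sum_i\epsilon_i\le Cc_0n,
\label{eq:pert}
\end{equation}
with $C$ independent of $c_0$.

\textbf{Every Direction Can Be Reached:}
We claim that $\E\max_ou\cdot V_1^\infty(o)>0$ for every $u\ne0$.

First, the vectors $m_p=\alpha_p\otimes\phi_p$ are nonzero and pairwise non-parallel. They are nonzero because the biases have positive variance. Distinct coefficient vectors are non-parallel because they sum to one. For equal coefficients and distinct pixels, the two first-layer pre-activations form a nonsingular Gaussian pair. A nonconstant $\sigma$ maps such a pair to two distinct elements of $L^2$. The independent bias then makes the limiting pair in the next layer nonsingular again. By induction, $\phi_p$ and $\phi_q$ are non-parallel.

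Each $V_1^\infty(o)$ has mean zero, since the output weights are centered and independent of the $\zeta$'s. If the claim fails for $u$, then all options give the same value of $u\cdot V_1^\infty(o)$ almost surely. Choose $p$ with $u_p\ne0$, and $\nu\ne\nu'$ with $\alpha_{p\nu}\alpha_{p\nu'}\ne0$. Take an option that puts neurons $2k-1$ and $2k$ of network $k$ in the first two positions, for every $k$. Under either kind of initialization, the data $(a,\zeta)$ of these $2N$ neurons are independent and have full support. By continuity, exchanging the two neurons of network $\nu$ preserves $u\cdot V_1^\infty$ for all values of these data.

Give those two neurons the same $\zeta$ and the output weights $u_p$ and $0$. It follows that the function
\[
f(\zeta)=\sum_{q\in\cP}\alpha_{q\nu}(u_q\cdot u_p)\,\sigma(m_q\cdot\zeta),\quad\zeta=(\zeta_1,\dots,\zeta_N),
\]
depends only on $\zeta_\nu$. For each $q\ne p$, choose a direction $e_q$ with $e_q\cdot m_q=0$ and $e_q\cdot m_p=1$. Choose $e_p$ supported on the coordinates of $\zeta_{\nu'}$, with $e_p\cdot m_p=1$. Take successive finite differences of $f$ along all $re_q$, $q\in\cP$. The difference along $re_p$ annihilates $f$, and the others annihilate every term except the $p$-th. Hence the $|\cP|$-th difference of $\sigma$ vanishes for every step $r$. By Fr\'echet's theorem, a continuous function with this property is a polynomial. A Lipschitz polynomial is affine, which is excluded. This proves the claim.

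\textbf{The Linear Program:}
By compactness, the expectation in the claim is at least some $4\gamma>0$ on the unit sphere. By the uniform law of large numbers, w.h.p.\ $\sum_i\max_ou\cdot V_i^\infty(o)\ge3\gamma B$ for all unit vectors $u$.

Let $b_i=\max_o|V_i(o)|$, and define $b_i^\infty$ likewise. Choose $T$ with $\E[b_1^\infty\mathbf 1\{b_1^\infty>T\}]<\gamma/4$. In blocks with $b_i>2T$, allow only the identity option. This lowers $\max_ou\cdot V_i(o)$ by at most $2b_i$, and
\[
b_i\mathbf 1\{b_i>2T\}\le2b_i^\infty\mathbf 1\{b_i^\infty>T\}+2\epsilon_i .
\]
So w.h.p.\ the maxima over the allowed options satisfy
\[
\sum_i\max_ou\cdot V_i(o)\ge2\gamma B-5\sum_i\epsilon_i\ge\gamma B
\]
for all unit $u$, by \eqref{eq:pert} with $c_0$ small. The sum of the convex hulls of the allowed vectors thus contains the ball of radius $\gamma B$ about the origin. If also $c_0\le\gamma/(2N)$, the system
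\[
\lambda_{io}\ge0,\quad\sum_o\lambda_{io}=1,\quad\sum_{i,o}\lambda_{io}V_i(o)=\sqrt n\,y
\]
over the allowed options is feasible. It has $B+K$ equations, so a vertex has at most $B+K$ positive variables. At most $K$ blocks therefore use more than one option. Choosing one option in each of them changes the output by at most $4TK/\sqrt n$.
\end{proof}

\begin{remark}[Interpretation for the Primary Images and for Merging]
The initial weights have norm of order $\sqrt n$, so Theorem~\ref{th:general} allows any training that changes every layer by a small constant fraction of its norm. If the $N$ networks fit their primary images, the joint squared loss of \cite{Sanjeet} becomes $O(1/n)$, and its primary terms are exactly zero. The theorem also shows that testing networks on inputs cannot certify how their average behaves. The same $N$ functions are compatible with any bounded behavior of the average on $X$.
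\end{remark}

\section{Benchmarking}
\label{sec:bench}

The comparisons in this section are analytical. No experiments were run.

\subsection{Size of the Bit Budget}

Table~\ref{tab:bits} lists $L\log_2(n!)$ for three architectures used in \cite{Sanjeet}, and its share of two $16$-bit weight sets. These bits cost nothing, but they are under one percent of the file. By the counting argument of Step 10, they are also all that relabeling can supply. Larger savings must therefore come from the values of the weights. Theorem~\ref{th:main} is asymptotic and does not predict the PSNR at these widths.

\begin{table}[h]
\centering
\caption{Information carried by the neuron order.}
\label{tab:bits}
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Architecture used for} & $L$ & $n$ & \textbf{Bits} & \textbf{Share}\\
\hline
Kodak & $4$ & $256$ & $6736$ & $0.11\%$\\
ImageNet & $7$ & $49$ & $1460$ & $0.30\%$\\
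CIFAR-10 & $4$ & $18$ & $210$ & $0.58\%$\\
\hline
\end{tabular}
\end{table}

\subsection{Comparison with Existing Results}

Czarnecki \textit{et al.} \cite{Czarnecki} and Dimitriadis \textit{et al.} \cite{Dimitriadis} showed that low-dimensional slices of weight space can realize prescribed loss patterns or families of functions. They construct the weights for that purpose, whereas here the endpoint networks are given. Work on linear mode connectivity \cite{Entezari,Ferbach} concerns one particular target, an interpolation of the endpoints. Theorem~\ref{th:general} reaches every bounded target, though only at finitely many coefficients and inputs. Cai \textit{et al.} \cite{Cai} proved one-dimensional universal approximation by permuting output weights, an operation that changes the network's function. Attacks on model merging \cite{BadMerging,Trojan} optimize the weight values and are evaluated empirically. None of these works gives a rate-distortion law. It is known that the neuron order is redundant and can be removed by a dedicated source code \cite{Basu}. Theorem~\ref{th:main} uses this redundancy with no decoder beyond a weighted average and a forward pass.

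Several ideas in the proofs come from earlier work. That a Gaussian codebook attains the Gaussian distortion on any source of the same power goes back to Sakrison and Lapidoth \cite{Lapidoth}. The truncation in Step 6 follows the refined second moment method for sparse regression codes \cite{SPARC}, whose dictionaries have independent entries. Step 7 is Frieze's concentration argument \cite{Frieze}, and Step 8 is a tangent-kernel argument in the style of \cite{Bombari}. Theorem~\ref{th:general} uses the classical differencing of ridge functions \cite{Diaconis} and Shapley--Folkman rounding \cite{Starr}. The new ingredients are the codebook of Steps 2--4 and the comparison \eqref{eq:replace}. They let $(n!)^L$ reconstructions that all reuse the same weights act as a random code.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Linear combinations of separately trained INRs can store additional images at no cost to the original ones. For the sinusoidal networks studied here, the amount that the neuron order can store is exactly the Shannon limit for its $L\log(n!)$ nats. For general activations and fixed images, suitable orderings can be computed by linear programming.

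The main open problem is an efficient encoder at the optimal rate. It is also open whether Theorem~\ref{th:main} extends to a constant hidden frequency, to two hidden layers, or to networks trained far from initialization. Finally, the rate-distortion function of joint training, where the weight values carry information as well, remains unknown.

\begin{thebibliography}{00}
\bibitem{Sitzmann} V. Sitzmann, J. Martel, A. Bergman, D. Lindell, and G. Wetzstein, ``Implicit neural representations with periodic activation functions,'' \textit{NeurIPS}, 2020.
\bibitem{COIN} E. Dupont, A. Goli\'nski, M. Alizadeh, Y. W. Teh, and A. Doucet, ``COIN: Compression with implicit neural representations,'' arXiv:2103.03123, 2021.
\bibitem{Strumpler} Y. Str\"umpler, J. Postels, R. Yang, L. Van Gool, and F. Tombari, ``Implicit neural representations for image compression,'' \textit{ECCV}, 2022.
\bibitem{Sanjeet} S. Sanjeet, S. Hosseinalipour, J. Xiong, M. Fujita, and B. D. Sahoo, ``Breaking the barriers of one-to-one usage of implicit neural representation in image compression: A linear combination approach with performance guarantees,'' arXiv:2409.13117, 2024.
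\bibitem{Entezari} R. Entezari, H. Sedghi, O. Saukh, and B. Neyshabur, ``The role of permutation invariance in linear mode connectivity of neural networks,'' \textit{ICLR}, 2022.
\bibitem{Ainsworth} S. Ainsworth, J. Hayase, and S. Srinivasa, ``Git Re-Basin: Merging models modulo permutation symmetries,'' \textit{ICLR}, 2023.
\bibitem{Ferbach} D. Ferbach, B. Goujaud, G. Gidel, and A. Dieuleveut, ``Proving linear mode connectivity of neural networks via optimal transport,'' \textit{AISTATS}, 2024.
\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \textit{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \textit{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Nelson} E. Nelson, ``The free Markoff field,'' \textit{J. Funct. Anal.}, vol. 12, 1973.
\bibitem{Czarnecki} W. M. Czarnecki, S. Osindero, R. Pascanu, and M. Jaderberg, ``A deep neural network's loss surface contains every low-dimensional pattern,'' arXiv:1912.07559, 2019.
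\bibitem{Dimitriadis} N. Dimitriadis, P. Frossard, and F. Fleuret, ``Pareto manifold learning: Tackling multiple tasks via ensembles of single-task models,'' \textit{ICML}, 2023.
\bibitem{Cai} Y. Cai, G. Chen, and Z. Qiao, ``Neural networks trained by weight permutation are universal approximators,'' \textit{Neural Networks}, vol. 187, 2025.
\bibitem{BadMerging} J. Zhang \textit{et al.}, ``BadMerging: Backdoor attacks against model merging,'' arXiv:2408.07362, 2024.
\bibitem{Trojan} J. Li, Z. Zhang, S. Zhou, Y. Li, T. Yu, and K. Wang, ``When safe models merge into danger: Exploiting latent vulnerabilities in LLM fusion,'' arXiv:2604.00627, 2026.
\bibitem{Basu} S. Basu and L. R. Varshney, ``Universal source coding of deep neural networks,'' \textit{Data Compression Conference}, 2017.
\bibitem{Lapidoth} A. Lapidoth, ``On the role of mismatch in rate distortion theory,'' \textit{IEEE Trans. Inf. Theory}, vol. 43, 1997.
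\bibitem{SPARC} R. Venkataramanan and S. Tatikonda, ``The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding,'' \textit{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{Frieze} A. M. Frieze, ``On the independence number of random graphs,'' \textit{Discrete Math.}, vol. 81, 1990.
\bibitem{Bombari} S. Bombari, M. H. Amani, and M. Mondelli, ``Memorization and optimization in deep neural networks with minimum over-parameterization,'' \textit{NeurIPS}, 2022.
\bibitem{Diaconis} P. Diaconis and M. Shahshahani, ``On nonlinear functions of linear combinations,'' \textit{SIAM J. Sci. Stat. Comput.}, vol. 5, 1984.
\bibitem{Starr} R. M. Starr, ``Quasi-equilibria in markets with non-convex preferences,'' \textit{Econometrica}, vol. 37, 1969.
\end{thebibliography}
\end{document}
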